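# Sparse Recovery via Randomized Reweighting for Polynomial Chaos Expansions with Random Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a sparse polynomial chaos expansion whose terms are random and independent. We assume known upper bounds, with sum at most $s$, on the expected occurrences of the $N$ basis functions, and a known range of ratio $R$ for the nonzero magnitudes. There are three results. 1) For an arbitrary measurement matrix and exact data, a randomized reweighting algorithm finds, with probability $0.99$, a list of $O(s^2(1+\log R)^2\log^5N)$ columns whose span contains all active columns. It uses polynomially many real arithmetic operations and needs no coherence, restricted isometry or conditioning assumption. A version for noisy data is also proved. 2) That many collocation points in general position therefore suffice for exact recovery, for every polynomial basis, dimension and degree $P$. For such expansions, the factor $3^P$ in the Legendre sample bound is replaced by $s$ times logarithmic factors. 3) For uniformly random supports in dimension $2^P$, Legendre $\ell_q$ minimization with fixed $q$ needs exponentially many uniform samples in $P$.

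**AMS subject classifications:** 65D05, 41A10, 94A12, 68W20

**Key words:** Uncertainty quantification, stochastic collocation, sparse recovery, reweighting, stochastic localization.

## 1. Introduction

A polynomial chaos expansion (PCE) represents the output of a model with $d$ random inputs in a basis of orthogonal polynomials [22]. Each model evaluation may be expensive, so one wants to determine the $N$ coefficients from $M\ll N$ evaluations. For sparse coefficients this is commonly done by $\ell_1$ minimization [6, 14, 23].

The known sample bounds deteriorate quickly with the degree. For Legendre polynomials of total degree $P\le d$ and uniform samples, the standard sufficient condition for sparsity $s$ is

$$M\ge C\,3^P s\log^3 s\,\log N. \tag{1.1}$$

The bound for Hermite polynomials is also exponential in $P$ [11], as is the cost of the learning algorithm in [2]. The Legendre bound of [17] is quadratic in $s$ and avoids the dependence on the degree in fixed dimension.

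Guo, Liu and Yan [10] proposed $\ell_q$ minimization, $0<q<1$, as a way to use fewer samples. They computed with the reweighting iteration of [9] and observed a clear gain on randomly generated sparse expansions. Their theorems, however, concern the global minimizer and retain the factor $3^P$. This leaves a natural question: can a tractable reweighting method provably remove the exponential factor for randomly generated expansions?

We show that it can, at the price of a quadratic dependence on $s$. The result uses no property of polynomials. For a vector with independent random terms, a known prior bound and a known magnitude range, recovery in polynomially many operations is possible as soon as every $s^2\,\mathrm{polylog}(N,R)$ columns are linearly independent. The matrix may be deterministic, and its columns may be arbitrarily close to parallel.

Random supports have been studied before under coherence assumptions [3, 18]. The closest earlier work is that of Chandrasekaran, Meka and Stavropoulos [4]. For general design matrices and random supports, they obtain a prescribed prediction error from a number of measurements polynomial in $s$, $\log N$ and the inverse error. Small prediction error does not identify the coefficients of an ill-conditioned system. We assume more about the coefficient values and obtain exact recovery, with sample and operation counts that do not depend on the conditioning. For arbitrary data, in contrast, sparse approximation is NP-hard [13]. Under a small-set expansion hypothesis, efficient algorithms must then also lose a nearly linear factor in the restricted condition number [12].

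The algorithm repeatedly whitens the data with respect to the current weights and then *adds Gaussian noise* before updating them. The noise is strong enough that the unknown terms stay almost independent given the past updates. They therefore interfere little with one another, even though the whitening is adaptive. This device comes from Eldan's stochastic localization [8], in the observation form of [7]. We also use the planting argument [1], sequential likelihood ratio tests [20], mixtures of likelihood ratios [16] and ridge leverage sampling [5]. Weights built from the inverse of a weighted Gram matrix also occur in sparse Bayesian learning [21].

Section 2 gives the model and the algorithm. Section 3 contains the recovery theorems, first for general matrices and then for PCE. Section 4 compares the method with $\ell_q$ minimization, and Section 5 concludes. The longer proofs are in the appendices.

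## 2. Problem setup

Throughout, $C$ denotes an absolute constant whose value may change, and logarithms are natural.

### 2.1. Polynomial chaos expansion (PCE)

Let $T_P^d$ be the space of polynomials of total degree at most $P$ in $d$ variables, with any basis $\Phi_1,\dots,\Phi_N$. Then

$$N=\binom{d+P}{P},\qquad \log N\le\min\{P\log(d+1),\ d\log(P+1)\}. \tag{2.1}$$

For $f=\sum_n c_n\Phi_n$ and points $\boldsymbol z_1,\dots,\boldsymbol z_M$, the vector of function values is $\mathbf{Ac}$, where $[\mathbf A]_{jn}=\Phi_n(\boldsymbol z_j)$. We write $\mathbf a_n$ for the $n$th column. Until Section 3.3, $\mathbf A$ is an arbitrary real $M\times N$ matrix.

### 2.2. Expansions with independent terms

**Definition 2.1.** Let $s,R\ge1$, and let $p_1,\dots,p_N\ge0$ satisfy $\sum_np_n\le s$. A random vector $\mathbf c$ has *independent terms with parameters $(p,s,R)$* if

$$c_n=\sum_{i:\,n_i=n}\gamma_i$$

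for finitely many independent random pairs $(n_i,\gamma_i)$ such that

$$|\gamma_i|\in\{0\}\cup[1,R],\qquad \sum_i\mathbb P(n_i=n,\ \gamma_i\ne0)\le p_n\quad\text{for all }n.$$

The lower limit $1$ is a normalization. The algorithm knows $(p,s,R)$ but not the laws of the pairs. Two examples are the following.

- Fix any vector with magnitudes in $[1,R]$, and keep its entries independently with probabilities at most $p_n$. The $p_n$ may, for instance, favor low degrees.
- Fix any $s$ values with magnitudes in $[1,R]$, and place them at independent uniform positions. Here $p_n=s/N$.

The data are

$$\mathbf f=\mathbf y+\boldsymbol\eta,\qquad \mathbf y=\mathbf{Ac},\qquad\|\boldsymbol\eta\|_2\le\varepsilon,$$

with $\varepsilon\ge0$ known. The perturbation may depend on $\mathbf c$, but not on the random numbers used by the algorithm.

### 2.3. Randomized reweighting approach

For $\delta\in(0,1)$ put

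$$H=4+\log\frac N\delta,\qquad B=1+\log R,\qquad\alpha=sBH^2, \tag{2.2}$$

$$r=\frac{\alpha^2}{\delta^2},\qquad T=\frac\delta\alpha,\qquad h=\frac TN,\qquad\theta=\frac\delta s,\qquad\lambda=\frac{T\varepsilon^2}{\delta^2}. \tag{2.3}$$

Let $\pi_n=p_n+1/N$, so that $\pi_n\ge1/N$ and $\sum_n\pi_n\le2s$.

**Algorithm 2.1.** Start with $u_n=\tau_n=0$, the undecided set $\mathcal U=\{1,\dots,N\}$ and the kept set $\mathcal K=\emptyset$. For $k=0,1,\dots,N$, perform Steps 1–4.

1. *Screening.* For $n\in\mathcal U$ let
$$L_n(\gamma)=\exp(\gamma u_n-\gamma^2\tau_n/2),\qquad L_n^*=\max_{1\le|\gamma|\le R}L_n(\gamma).$$
If $\pi_nL_n^*\ge1$, move $n$ from $\mathcal U$ to $\mathcal K$. Otherwise, if $L_n^*\le\theta$, discard $n$ from $\mathcal U$.

2. *Reweighting.* For $n\in\mathcal U$ let $w_n=\pi_n\max_{1\le|\gamma|\le R}\gamma^2L_n(\gamma)$. Let $\Pi$ be the orthogonal projector onto $\{\mathbf a_n:n\in\mathcal K\}^\perp$. With $+$ denoting the pseudoinverse, put
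$$\mathbf G=\sum_{n\in\mathcal U}w_n\Pi\mathbf a_n\mathbf a_n^T\Pi,\qquad\mathbf Q=\Pi(\mathbf G+\lambda\mathbf I)^+\Pi,\qquad D=\operatorname{tr}(\mathbf{QG}).$$

3. *Stopping.* If $D\le r$, go to Step 5. Otherwise, if $k=N$, report failure.

4. *Update.* Draw $\boldsymbol\zeta_k\sim\mathcal N(h\mathbf{Qf},h\mathbf Q)$. For all $n$, add $\langle\mathbf a_n,\boldsymbol\zeta_k\rangle$ to $u_n$ and $h\,\mathbf a_n^T\mathbf{Qa}_n$ to $\tau_n$.

5. *Output.* Select each $n\in\mathcal U$ independently with probability $\min\{1,8Hw_n\mathbf a_n^T\mathbf{Qa}_n\}$. Let $\mathcal L$ consist of $\mathcal K$ and the selected indices. Return $\mathcal L$ and a least squares solution $\hat{\mathbf c}$ of $\mathbf A\hat{\mathbf c}\approx\mathbf f$ supported in $\mathcal L$.

A subscript $k$ on $\mathcal U,\mathcal K,\mathbf G,\mathbf Q,D$ denotes the value after Step 2 of round $k$, and $k_*$ denotes the last round. The definitions give

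$$0\preceq\mathbf Q^{1/2}\mathbf G\mathbf Q^{1/2}\preceq\mathbf I,\qquad w_n\mathbf a_n^T\mathbf{Qa}_n\le1,\qquad D=\sum_{n\in\mathcal U}w_n\mathbf a_n^T\mathbf{Qa}_n, \tag{2.4}$$

and $\mathbf{Qa}_n=0$ for $n\in\mathcal K$.

We count real arithmetic operations, elementary functions and random draws at unit cost. The two maximizations reduce to a linear and a quadratic equation. The algorithm therefore uses $O(NM^2(M+N))$ operations.

## 3. Main results

### 3.1. Auxiliary results

We use Itô's formula and three standard maximal inequalities [15]. For $a>0$:

- a continuous nonnegative martingale with initial value $b$ reaches $a$ with probability at most $b/a$;
- a continuous local martingale $Y$ starting at zero satisfies $\mathbb P(\sup|Y|\ge a)\le\mathbb E\langle Y\rangle_\infty/a^2$;
- standard Brownian motion satisfies $\mathbb P(\sup_{t\le v}|W_t|\ge a)\le2e^{-a^2/(2v)}$.

**Lemma 3.1** (Matrix Chernoff inequality [19]). *Let $\mathbf Y_j$ be finitely many independent positive semidefinite $m\times m$ matrices with $\|\mathbf Y_j\|\le a$ and $\sum_j\mathbb E\mathbf Y_j=\mathbf I$. Then $\sum_j\mathbf Y_j\succeq\mathbf I/2$ with probability at least $1-me^{-1/(8a)}$.*

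The next lemma is the usual ridge leverage sampling argument [5].

**Lemma 3.2.** *Condition on a run that reaches Step 5. With probability at least $1-2\delta$, that step selects at most $16Hr$ indices and*

$$\mathbf v^T\mathbf{Gv}\le\lambda\|\mathbf v\|_2^2\quad\text{for all }\mathbf v\perp\{\mathbf a_n:n\in\mathcal L\}. \tag{3.1}$$

*Proof.* The number selected has mean and variance at most $8Hr$. By Chebyshev's inequality it exceeds $16Hr$ with probability at most $1/(8Hr)\le\delta$.

Let $\mathbf G'$ be the sum of the selected terms of $\mathbf G$, each divided by its selection probability. The range of $\mathbf G$ has dimension at most $N$, and on it $\mathbf Q^{1/2}(\mathbf G'+\lambda\mathbf I)\mathbf Q^{1/2}$ has mean $\mathbf I$. The random summands have norm at most $1/(8H)$, and the deterministic ones can be split into pieces of that size. By Lemma 3.1,

$$\mathbf G'+\lambda\mathbf I\succeq\tfrac12(\mathbf G+\lambda\mathbf I)$$

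with probability at least $1-Ne^{-H}\ge1-\delta$. This inequality extends to $\mathbb R^M$, since $\mathbf G$ and $\mathbf G'$ vanish on the orthogonal complement of that range. A vector $\mathbf v$ as in (3.1) satisfies $\Pi\mathbf v=\mathbf v$ and $\mathbf G'\mathbf v=0$, and (3.1) follows. □

**Lemma 3.3.** *Let $\mathbf v_i$ be finitely many independent random vectors with means $\mathbf m_i$. Put $\mathbf m=\sum_i\mathbf m_i$ and $\mathbf S=\sum_i\mathbb E\mathbf v_i\mathbf v_i^T$. Suppose that $\|\mathbf S\|\le a$, $\operatorname{tr}\mathbf S\le aD$ and $\sum_i\mathbb P(\mathbf v_i\ne0)\le b$, where $b\ge1$. Then*

$$\|\mathbf m\|_2^2\le ab,\qquad\sum_i\|\mathbf m_i\|_2^2\le ab,$$

$$\mathbb E\Big\|\sum_i\mathbf v_i\Big\|_2^2\le a(D+b),\qquad\mathbb E\Big|\sum_{i<j}\langle\mathbf v_i,\mathbf v_j\rangle\Big|\le a(\sqrt D+3b).$$

*Proof.* For a unit vector $\mathbf v$ we have $\langle\mathbf v,\mathbf m_i\rangle^2\le\mathbb P(\mathbf v_i\ne0)\,\mathbb E\langle\mathbf v,\mathbf v_i\rangle^2$. This gives the second bound, and the first follows by the Cauchy–Schwarz inequality in $i$. The third expression is at most $\operatorname{tr}\mathbf S+\|\mathbf m\|_2^2$.

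For the last bound, put $\bar{\mathbf v}_i=\mathbf v_i-\mathbf m_i$ and write

$$\sum_{i<j}\langle\mathbf v_i,\mathbf v_j\rangle=\frac12\Big(\|\mathbf m\|_2^2-\sum_i\|\mathbf m_i\|_2^2\Big)+\sum_i\langle\bar{\mathbf v}_i,\mathbf m-\mathbf m_i\rangle+\sum_{i<j}\langle\bar{\mathbf v}_i,\bar{\mathbf v}_j\rangle.$$

The first term has modulus at most $ab/2$. The other two have mean zero. By independence, their variances are at most $2a(\|\mathbf m\|_2^2+\sum_i\|\mathbf m_i\|_2^2)\le4a^2b$ and $\operatorname{tr}\mathbf S^2\le a^2D$, respectively. □

### 3.2. Recovery analysis for arbitrary matrices

Set

$$K=17Hr=17\,\delta^{-2}s^2(1+\log R)^2\Big(4+\log\frac N\delta\Big)^5. \tag{3.2}$$

Probabilities below refer to $\mathbf c$ and to the algorithm. The matrix is fixed.

**Theorem 3.1.** *Let $\mathbf A\in\mathbb R^{M\times N}$ be arbitrary, and let $\mathbf c$ have independent terms with parameters $(p,s,R)$. With probability at least $1-C\delta$, Algorithm 2.1 returns a list with $|\mathcal L|\le K$, and the following hold.*

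- *If $\varepsilon=0$, every column $\mathbf a_n$ with $c_n\ne0$ lies in the span of the columns indexed by $\mathcal L$.*
- *If $\varepsilon>0$, then*
$$\|\mathbf A(\hat{\mathbf c}-\mathbf c)\|_2\le3\delta^{-2}H\sqrt{sB}\;\varepsilon. \tag{3.3}$$

**Theorem 3.2** (Exact recovery). *Suppose in addition that $\varepsilon=0$ and that every set of at most $K+1$ columns of $\mathbf A$ is linearly independent. Then $\hat{\mathbf c}=\mathbf c$ with probability at least $1-C\delta$.*

The proof compares two runs with the same parameters, including $\lambda$. Let $\mathbb P_0$ refer to the run on zero data, and $\mathbb P_1$ to the run on $\mathbf y$. On zero data, the algorithm stops in time and keeps few columns.

**Proposition 3.1.** *We have*

$$\mathbb E_0\sum_{k<k_*}hD_k\le C\alpha,\qquad\mathbb E_0|\mathcal K_{k_*}|\le C\alpha.$$

The run on $\mathbf y$ inherits this behavior and retains the active columns.

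**Proposition 3.2.** *On an extension of the probability space there is an event $\mathcal G$ with $\mathbb P_1(\mathcal G)\ge1-C\delta$ such that:*

1. *$\mathbb P_1(\mathcal E\cap\mathcal G)\le e^2\,\mathbb P_0(\mathcal E)$ for every event $\mathcal E$ determined by the vectors $\boldsymbol\zeta_k$;*
2. *on $\mathcal G$, no index $n_i$ with $\gamma_i\ne0$ is discarded;*
3. *$\mathbb E_1\big[\mathbf y^T\mathbf Q_{k_*}\mathbf y;\ \mathcal G\cap\{D_{k_*}\le r\}\big]\le Cr$.*

The propositions are proved in Appendices A and B.

*Proof of Theorem 3.1.* Failure in Step 3 implies $\sum_{k<k_*}hD_k\ge rT=\alpha/\delta$. By Proposition 3.1 and Markov's inequality, this event and the event $|\mathcal K_{k_*}|>\alpha/\delta$ have $\mathbb P_0$-probability at most $C\delta$.

Now apply Proposition 3.2, Markov's inequality and Lemma 3.2. With $\mathbb P_1$-probability at least $1-C\delta$, Step 5 is reached, no active index has been discarded, (3.1) holds, and

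$$|\mathcal L|\le\alpha/\delta+16Hr\le K,\qquad\mathbf y^T\mathbf{Qy}\le r/\delta.$$

Let $\mathbf v$ be any unit vector orthogonal to the listed columns.

If $\varepsilon=0$, then $\lambda=0$, and (3.1) gives $\sum_{n\in\mathcal U}w_n\langle\mathbf v,\mathbf a_n\rangle^2=0$. All weights are positive and all active indices lie in $\mathcal U\cup\mathcal K$. This proves the first assertion.

If $\varepsilon>0$, then $\Pi\mathbf v=\mathbf v$ and (3.1) give

$$\langle\mathbf v,\mathbf y\rangle^2\le\big(\mathbf v^T(\mathbf G+\lambda\mathbf I)\mathbf v\big)\big(\mathbf y^T\mathbf{Qy}\big)\le\frac{2\lambda r}\delta=\frac{2\alpha\varepsilon^2}{\delta^4}.$$

Thus $\mathbf y$ is within $\sqrt{2\alpha}\,\varepsilon/\delta^2$ of the span of the listed columns.

It remains to pass from the input $\mathbf y$ to $\mathbf y+\boldsymbol\eta$. Condition on $\mathbf c$ and $\boldsymbol\eta$. Since $\mathbf Q_k\preceq\mathbf I/\lambda$, the chain rule bounds the relative entropy between the two laws of $(\boldsymbol\zeta_k)$ by

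$$\frac12\,\mathbb E\sum_{k<k_*}h\,\boldsymbol\eta^T\mathbf Q_k\boldsymbol\eta\le\frac{T\varepsilon^2}{2\lambda}=\frac{\delta^2}2.$$

The list depends on the data only through $(\boldsymbol\zeta_k)$. By Pinsker's inequality, its size and distance bounds therefore hold for the actual run, with additional failure probability at most $\delta/2$. Finally, $\mathbf A\hat{\mathbf c}$ is the orthogonal projection of $\mathbf f$ onto the span. Hence $\|\mathbf A\hat{\mathbf c}-\mathbf y\|_2\le\varepsilon+\sqrt{2\alpha}\,\varepsilon/\delta^2$, which gives (3.3). □

*Proof of Theorem 3.2.* An active index outside $\mathcal L$ would give a linear dependence among at most $K+1$ columns. So $\mathbf c$ is supported in $\mathcal L$. The listed columns are independent, and least squares returns $\mathbf c$. □

**Remark 3.1.** Estimate (3.3) bounds the error at the sample points. To bound $\|\hat{\mathbf c}-\mathbf c\|_2$, divide by the smallest singular value of the columns indexed by $\mathcal L\cup\operatorname{supp}\mathbf c$. Conditioning enters only in this last step.

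### 3.3. Recovery analysis of PCE coefficients

**Theorem 3.3** (Exact recovery of random sparse expansions). *Let $d,P\ge1$, and let $\{\Phi_n\}$ be any basis of $T_P^d$. Let $\mathbf c$ have independent terms with parameters $(p,s,R)$, and suppose that $M\ge K+1$. For Lebesgue-almost every choice of $\boldsymbol z_1,\dots,\boldsymbol z_M$, Algorithm 2.1 recovers $\mathbf c$ from the exact values $f(\boldsymbol z_j)$ with probability at least $1-C\delta$.*

*In particular, this holds for points drawn independently of $\mathbf c$ from any joint density.*

*Proof.* For distinct indices $n_1,\dots,n_m$ with $m\le M$, the determinant $\det[\Phi_{n_l}(\boldsymbol z_j)]_{j,l\le m}$ is a polynomial in the points. It is nonzero because the basis functions are linearly independent. Outside a null set, every set of at most $M$ columns is therefore independent, and Theorem 3.2 applies. □

The theorem covers Legendre, Hermite and Laguerre expansions, as well as dependent inputs. By (2.1), for fixed $R$ and $\delta$ it requires

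$$M=O\big(s^2P^5\log^5(d+1)\big)$$

samples. Gaussian coefficients, which are used in the tests of [10], are handled by truncation.

**Corollary 3.1.** *Let $\mathbf c$ have a uniformly random support of size $s$ and independent standard normal nonzero entries. Define $K$ by (3.2) with $R=(s/\delta)^2$, and let $M\ge K+1$. For any basis and almost every choice of points, $\mathbf c$ can be recovered from exact data in $O(NM^2(M+N))$ operations with probability at least $1-C\delta$.*

*Proof.* If $N\le K$, then $\mathbf A$ has full column rank and we solve the linear system. Otherwise, $s$ independent uniform indices are distinct except with probability $s^2/N\le\delta$. When distinct, they form a uniform support.

All $s$ normal values have magnitudes in $[\delta/s,s/\delta]$ except with probability $2\delta$. Replace values outside this range by zero and multiply by $s/\delta$. The resulting vector satisfies Definition 2.1 with $p_n=s/N$, and can be coupled to equal $(s/\delta)\mathbf c$ with probability at least $1-3\delta$. Apply Theorem 3.3. □

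## 4. Comparison with $\ell_q$ minimization

The gain does not come from the random support alone. Consider the problem studied in [10],

$$\min\|\mathbf v\|_q\quad\text{subject to}\quad\mathbf{Av}=\mathbf{Ac}. \tag{4.1}$$

**Proposition 4.1.** *Fix $q\in(0,1]$. Let $d=2^P$ and $1\le s\le M\le e^{qP/25}$. Use the orthonormal Legendre basis and independent uniform points in $[-1,1]^d$. Let $\mathbf c$ be independent of the points, with a uniformly random support of size $s$. Then, with probability tending to one as $P\to\infty$, $\mathbf c$ does not solve (4.1).*

The proof is in Appendix C. In this setting $\log N=O(P^2)$. For Gaussian coefficients and fixed $\delta$, Corollary 3.1 needs only $O(s^2P^{10}\log^2(2s))$ samples. When $s$ is polynomial in $P$, the separation from $\ell_q$ minimization is thus exponential for each fixed $q$, including $q=1$.

## 5. Conclusions

For vectors with independent terms, a known prior bound and a known magnitude range, linear independence of small sets of columns is enough for efficient exact recovery. For PCE this gives a sample bound polynomial in the sparsity, the degree and the logarithm of the dimension, for every basis and sampling density.

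The guarantee is for a random support and is not uniform over all supports. The operation count refers to real arithmetic. The constants and logarithmic powers have not been optimized, and the algorithm has not been tested numerically. The factor $s^2$ comes from controlling the total interaction of all pairs of terms. Whether a nearly linear bound holds for arbitrary matrices remains open.

## Appendix A: Proof of Proposition 3.1

*Continuous interpolation.* Put $t_k=kh$ and $t_*=k_*h\le T$. Let $\mathbf W$ be a standard Brownian motion in $\mathbb R^M$, independent of the terms under $\mathbb P_0$. Starting from zero, define

$$d\boldsymbol\xi_t=\mathbf Q_k^{1/2}d\mathbf W_t,\qquad d\mathbf J_t=\mathbf Q_k\,dt\qquad(t_k\le t<t_{k+1},\ k<k_*),$$

and keep both processes constant after $t_*$. Taking $\boldsymbol\zeta_k=\boldsymbol\xi_{t_{k+1}}-\boldsymbol\xi_{t_k}$ realizes the run on zero data. Put

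$$u_n(t)=\langle\mathbf a_n,\boldsymbol\xi_t\rangle,\qquad\tau_n(t)=\mathbf a_n^T\mathbf J_t\mathbf a_n,\qquad L_t(n,\gamma)=e^{\gamma u_n(t)-\gamma^2\tau_n(t)/2}.$$

On each step, $L_t(n,\gamma)$ is conditionally a geometric Brownian motion. It is therefore a continuous martingale with initial value one. For $n\in\mathcal U_k$, (2.3) and (2.4) give

$$\tau_n(t_{k+1})-\tau_n(t_k)\le\frac h{w_n},\qquad\frac{Nh}\theta=\frac1{BH^2}. \tag{A.1}$$

The function $\log L_t(n,\cdot)$ is concave and vanishes at zero, so

$$L_t(n,\beta\gamma)\ge L_t(n,\gamma)^\beta\qquad(0\le\beta\le1). \tag{A.2}$$

Let $\omega$ be the measure $d\gamma/|\gamma|$ on $\{1/e\le|\gamma|\le R\}$. Its mass is $2B$. For $1\le|\gamma|\le R$, the interval $I(\gamma)=\{\beta\gamma:1-1/H\le\beta\le1\}$ has $\omega$-measure at least $1/H$.

*The number of kept columns.* Suppose that $\pi_n<1$ and that $n$ is moved to $\mathcal K$ at time $t$. Then $L_t(n,\gamma)\ge1/\pi_n$ for some $1\le|\gamma|\le R$. Since $1/\pi_n\le e^H$, (A.2) gives $L_t(n,\cdot)\ge1/(e\pi_n)$ on $I(\gamma)$. The martingale $\int L_t(n,\cdot)\,d\omega$, which starts at $2B$, has then reached $1/(eH\pi_n)$.

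This has probability at most $2eBH\pi_n$, a bound that is trivial when $\pi_n\ge1$. Summing over $n$ gives $\mathbb E_0|\mathcal K_{k_*}|\le4esBH\le C\alpha$.

*A bound for the weights.* Fix $k<k_*$ and $n\in\mathcal U_k$, so that $\theta<L_n^*<e^H$. By symmetry assume $u_n\ge0$. Let $\gamma_0$ and $\gamma_1$ maximize $L_n(\gamma)$ and $\gamma^2L_n(\gamma)$ on $[1,R]$. We claim that

$$L_n(\gamma_1)\ge e^{-2}L_n(\gamma_0).$$

If $\gamma_1\le\gamma_0$, this follows from the maximality of $\gamma_1$. Otherwise $\gamma_1>1$, so $(\log L_n)'(\gamma_1)\ge-2/\gamma_1$, and concavity proves the claim.

It follows that $\gamma_1^2=w_n/(\pi_nL_n(\gamma_1))\le e^2Nw_n/\theta$. By (A.1) and $H\ge4$,

$$\gamma^2\big(\tau_n(t_{k+1})-\tau_n(t_k)\big)\le1\qquad(\gamma\in I(\gamma_1)). \tag{A.3}$$

On this interval $\gamma^2\ge\gamma_1^2/2$, and (A.2) gives $\min\{L_n(\gamma),e^H\}\ge L_n(\gamma_1)/e$. Hence

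$$w_n\le2eH\pi_n\int_{I(\gamma_1)}\gamma^2\min\{L_{t_k}(n,\gamma),e^H\}\,d\omega(\gamma). \tag{A.4}$$

Condition on the past at $t_k$. For $t\in[t_k,t_{k+1}]$ and $\gamma\in I(\gamma_1)$, the variable $\log(L_t/L_{t_k})$ has law $\mathcal N(-v/2,v)$ with $v\le1$, by (A.3). It is nonnegative with probability at least $0.3$. Multiply (A.4) by the increment of $\tau_n$, sum over $n$ and $k$, and use (2.4). This yields

$$\mathbb E_0\sum_{k<k_*}hD_k\le CH\sum_n\pi_n\int\mathbb E_0\Big[\int_0^{t_*}\gamma^2\min\{L_t(n,\gamma),e^H\}\,d\tau_n(t)\Big]d\omega(\gamma). \tag{A.5}$$

*The inner expectation.* Define $F(0)=0$ and

$$F'(x)=\begin{cases}2+2\log(e^H/x),&0<x\le e^H,\\ 2e^H/x,&x>e^H.\end{cases}$$

Then $F\ge0$, $F\in C^2(0,\infty)$, $F(1)=4+2H$ and $x^2F''(x)/2=-\min\{x,e^H\}$. Apply Itô's formula to $F(L_t(n,\gamma))$. After localization and monotone convergence, the inner expectation in (A.5) is at most $F(1)$. The right side of (A.5) is therefore at most

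$$CH\cdot2s\cdot2B\cdot(4+2H)\le C\alpha.\qquad\square$$

Since $D_k>r$ for $k<k_*$, we also obtain

$$\mathbb E_0\sum_{k<k_*}h\Big(\sqrt{D_k}+\frac s\delta\Big)\le C\alpha\Big(\frac1{\sqrt r}+\frac s{\delta r}\Big)\le C\delta. \tag{A.6}$$

## Appendix B: Proof of Proposition 3.2

We keep the notation of Appendix A. Write $x_i=(n_i,\gamma_i)$, let $\mu_i$ be its law, and put $\mathbf y_i=\gamma_i\mathbf a_{n_i}$. Thus $\mathbf y=\sum_i\mathbf y_i$. The infimum of an empty set of times is $\infty$.

**Step 1: change of measure.** Define

$$\Lambda_t=\exp\Big(\langle\mathbf y,\boldsymbol\xi_t\rangle-\tfrac12\mathbf y^T\mathbf J_t\mathbf y\Big)=e^{-X_t}\prod_iL_t(x_i),\qquad X_t=\sum_{i<j}\mathbf y_i^T\mathbf J_t\mathbf y_j. \tag{B.1}$$

Given the terms, $\Lambda_t$ is a martingale of mean one. Multiplication by $\Lambda_T$ preserves the law of the terms and changes the conditional law of $\boldsymbol\zeta_k$ to $\mathcal N(h\mathbf Q_k\mathbf y,h\mathbf Q_k)$. We may therefore take $d\mathbb P_1=\Lambda_T\,d\mathbb P_0$. At a bounded stopping time, the density is the stopped value of $\Lambda$.

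For a pair $x=(n,\gamma)$ let

$$\kappa(x)=\inf\{t:L_t(x)\le\theta\},\qquad\widehat L_t(x)=L_{t\wedge\kappa(x)}(x).$$

If $n$ is discarded in round $k$, then $\kappa(n,\gamma)\le t_k$ for all $1\le|\gamma|\le R$. Define the continuous $\mathbb P_0$-martingales

$$Z_i(t)=\int\widehat L_t\,d\mu_i,\qquad V_t=\sum_i\int_{\gamma\ne0}\widehat L_t\,d\mu_i,$$

and the random product probability measure

$$\nu_t=\bigotimes_i\frac{\widehat L_t\,\mu_i}{Z_i(t)}.$$

These objects depend on the path $\boldsymbol\xi$ but not on the realized terms. Also $Z_i(0)=1$ and $V_0\le s$.

Let $\sigma$ be the first time at which one of the following occurs:

- (a) $|\sum_i\log Z_i(t)|\ge1$;
- (b) $Z_i(t)\le1/2$ for some $i$;
- (c) $V_t\ge s/\delta$;
- (d) $|u_n(t)-u_n(t_k)|^2\ge\theta/(Nw_n)$, where $t\in[t_k,t_{k+1}]$, $k<k_*$ and $n\in\mathcal U_k$.

This time also depends only on $\boldsymbol\xi$. It is either at most $t_*$ or infinite.

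**Step 2: moments under $\nu_t$.** Let $t<\sigma$. Suppose that either $t\in[t_k,t_{k+1})$ with $k<k_*$, or $t=t_*$ and $k=k_*$. Under $\nu_t$, the vectors

$$\mathbf v_i=\mathbf Q_k^{1/2}\mathbf y_i\,\mathbf 1_{\{t<\kappa(x_i)\}}$$

are independent. A pair $x=(n,\gamma)$ can give a nonzero vector only if $n\in\mathcal U_k$ and $L_{t_k}(x)>\theta$. In that case $\gamma^2\le Nw_n/\theta$. Since (d) has not occurred, $L_t(x)\le eL_{t_k}(x)$. Definition 2.1 and $Z_i>1/2$ now give

$$\sum_i\mathbb E_{\nu_t}\mathbf v_i\mathbf v_i^T\preceq2e\sum_{n\in\mathcal U_k}w_n\mathbf Q_k^{1/2}\mathbf a_n\mathbf a_n^T\mathbf Q_k^{1/2}=2e\,\mathbf Q_k^{1/2}\mathbf G_k\mathbf Q_k^{1/2}.$$

Moreover, $\sum_i\nu_t(\mathbf v_i\ne0)\le2V_t\le2s/\delta$. Apply Lemma 3.3 with $a=2e$ and $b=2s/\delta$. Writing $\mathbf m_i(t)=\mathbb E_{\nu_t}\mathbf v_i$, we obtain

$$\Big\|\sum_i\mathbf m_i\Big\|_2^2+\sum_i\|\mathbf m_i\|_2^2\le\frac{Cs}\delta, \tag{B.2}$$

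$$\mathbb E_{\nu_t}\Big|\sum_{i<j}\langle\mathbf v_i,\mathbf v_j\rangle\Big|\le C\Big(\sqrt{D_k}+\frac s\delta\Big),\qquad\mathbb E_{\nu_t}\Big\|\sum_i\mathbf v_i\Big\|_2^2\le C\Big(D_k+\frac s\delta\Big). \tag{B.3}$$

**Step 3: $\mathbb P_0(\sigma<\infty)\le C\delta$.** Event (c) has probability at most $\delta$. By (A.1) and the Brownian maximal inequality, event (d) has probability at most

$$2N^2e^{-BH^2/2}\le2N^2e^{-2H}\le2\delta^2.$$

For (a) and (b), integrate the stochastic differential of $\widehat L_t(x)$ against $\mu_i$. The interchange is justified by localization, since $x$ ranges over a compact set. Itô's formula gives, before $\sigma\wedge t_*$,

$$d\log Z_i=\langle\mathbf m_i,d\mathbf W\rangle-\tfrac12\|\mathbf m_i\|_2^2\,dt.$$

Let $Y_i$ be the martingale part, stopped at $\sigma\wedge t_*$. Let $I$ be the integral of the left side of (B.2) up to that time. Then $I$ is the sum of the quadratic variations of $\sum_iY_i$ and of all the $Y_i$. By (A.6) and (B.2), $\mathbb E_0I\le C\delta$.

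If $I<2/3$ and all these martingales stay below $1/3$ in modulus, neither (a) nor (b) can trigger $\sigma$, because $2/3<\log2$. By Markov's inequality and the maximal inequality, the opposite event has probability at most $(3/2+9)\mathbb E_0I\le C\delta$.

**Step 4: the good event.** Put

$$\rho=\inf\{t:|X_t|\ge1\},\qquad\kappa=\min_i\kappa(x_i),\qquad\vartheta=\min\{\sigma,\rho,\kappa\},\qquad\mathcal G=\{\vartheta=\infty\}.$$

By continuity and (B.1), for $t\le\vartheta$ we have

$$\Lambda_t\le e\prod_i\widehat L_t(x_i)\le e^2\prod_i\frac{\widehat L_t(x_i)}{Z_i(t)}. \tag{B.4}$$

The last product is the density of $\nu_t$ with respect to $\bigotimes_i\mu_i$. Under $\mathbb P_0$ the terms are independent of $\boldsymbol\xi$, so they can be integrated out with the path held fixed. We bound the three ways in which $\vartheta$ can be finite.

First, (B.4) at time $\sigma$ gives

$$\mathbb P_1(\vartheta=\sigma<\infty)\le e^2\,\mathbb P_0(\sigma<\infty)\le C\delta.$$

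Second, $dX_t/dt=\sum_{i<j}\langle\mathbf v_i,\mathbf v_j\rangle$ before $\vartheta\wedge t_*$. By (B.4), (B.3) and (A.6),

$$\mathbb P_1(\vartheta=\rho<\infty)\le\mathbb E_1\int_0^{\vartheta\wedge t_*}\Big|\frac{dX_t}{dt}\Big|dt\le C\,\mathbb E_0\sum_{k<k_*}h\Big(\sqrt{D_k}+\frac s\delta\Big)\le C\delta.$$

Third, suppose that $\vartheta=\kappa(x_i)<\infty$. Then $\gamma_i\ne0$, $\kappa(x_i)\le\sigma\wedge T$ and $\widehat L_\vartheta(x_i)=\theta$. The time $\kappa(x_i)$ depends only on $x_i$ and $\boldsymbol\xi$. Use the first inequality in (B.4) and integrate out the other terms:

$$\mathbb P_1(\vartheta=\kappa(x_i)<\infty)\le e\theta\,\mathbb E_0\Big[\prod_{j\ne i}Z_j(\kappa(x_i));\ \gamma_i\ne0,\ \kappa(x_i)\le\sigma\wedge T\Big].$$

By (a) and (b), the product is at most $2e$. Summing over $i$ gives $\mathbb P_1(\vartheta=\kappa<\infty)\le2e^2\theta s=2e^2\delta$.

Together these bounds show that $\mathbb P_1(\mathcal G)\ge1-C\delta$.

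**Step 5: the three assertions.** The first follows from (B.4) at time $t_*$, after integrating out the terms. The second holds because discarding an active index forces $\kappa<\infty$.

For the third, on $\mathcal G$ we have $\mathbf y^T\mathbf Q_{k_*}\mathbf y=\|\sum_i\mathbf v_i\|_2^2$ at time $t_*$. By (B.4) and (B.3), its expectation on $\mathcal G\cap\{D_{k_*}\le r\}$ is at most $C(r+s/\delta)\le Cr$. □

## Appendix C: Proof of Proposition 4.1

The fraction of basis functions that are products of $P$ distinct linear factors $\sqrt3z^i$ is

$$\binom dP\Big/\binom{d+P}P\ge1-\frac{P^2}d.$$

Since $sP^2/d\to0$, all active basis functions have this form with probability tending to one. Each then satisfies $\mathbb E|\Phi_n|=(\sqrt3/2)^P$. Markov's inequality and $\|\mathbf c\|_1\le\|\mathbf c\|_q$ give, with conditional probability at least $1-1/P$,

$$\|\mathbf{Ac}\|_2\le\|\mathbf{Ac}\|_1\le PM(\sqrt3/2)^P\|\mathbf c\|_q.$$

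Consider the $M$ columns belonging to $\sqrt3z^1,\dots,\sqrt3z^M$. Their entries are independent and uniform on $[-\sqrt3,\sqrt3]$. Fix one column, and choose a unit vector orthogonal to the others and depending only on them. One of its coordinates has modulus at least $M^{-1/2}$. Hence the fixed column is within distance $t$ of the span of the others with probability at most $t\sqrt M$.

Take $t=1/(PM^{3/2})$. With probability at least $1-1/P$, all $M$ distances exceed $t$. There is then a solution of $\mathbf{Av}=\mathbf{Ac}$ supported on these columns, with $\|\mathbf v\|_\infty\le\|\mathbf{Ac}\|_2/t$. Therefore

$$\frac{\|\mathbf v\|_q}{\|\mathbf c\|_q}\le P^2M^{1/q+5/2}\Big(\frac{\sqrt3}2\Big)^P\le P^2e^{0.14P}\Big(\frac{\sqrt3}2\Big)^P.$$

The right side tends to zero because $\log(2/\sqrt3)>0.143$. So $\mathbf c$ is not a minimizer for large $P$. □
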